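# Uniqueness and Non-Uniqueness of Distributionally Robust Stochastic Dominance Constraints

Claude

*Autonomous unpublished manuscript*

Distributionally robust stochastic dominance (DRSD) has been justified as the only extension of stochastic dominance that is ambiguity monotone and maximally ambiguity indecisive. These two properties, however, are the two halves of its definition. This paper asks whether DRSD remains the only extension under four axioms that mention no ambiguity set: independence, continuity, statewise monotonicity, and invariance under utility transformations. The scenario space is compact and metric, and payoffs are bounded, possibly randomized, and continuous in the scenario. We show that every relation satisfying the axioms reveals a unique ambiguity set, and that DRSD is the *most* decisive relation revealing that set. At first order it is the only one. At every higher order it is the only one exactly when the set contains every distribution in its affine hull. This condition holds for sets defined by moment equalities and fails for every nontrivial type-1 Wasserstein ball. At second order, the same condition determines whether DRSD has a Rothschild–Stiglitz description by deteriorations and added noise. Finally, consider second-order dominance between non-randomized payoffs on a scenario space of diameter $D$. We prove that DRSD with type-1 Wasserstein radius $2\sqrt{\epsilon(\epsilon+D)}$ implies dominance under every extension that reveals radius $\epsilon$. The order $\sqrt{\epsilon D}$ cannot be improved, even for portfolios with two assets and two observations.

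*Key words*: Robust stochastic dominance, incomplete preferences, ambiguity monotonicity, mean-preserving spreads, Wasserstein ambiguity set

## 1. Introduction

Stochastic dominance ranks two random payoffs when all expected utility maximizers in a given class agree on the ranking (Hadar and Russell 1969). At second order it also has a constructive description, which goes back to Rothschild and Stiglitz (1970): the dominated payoff arises from the dominating one by lowering outcomes and adding fair noise. Dentcheva and Ruszczyński (2003) turned dominance into a constraint for optimization models. When the distribution is only known to lie in an ambiguity set $\mathcal P$, Dentcheva and Ruszczyński (2010) require dominance under each of its members. This relation is called *distributionally robust stochastic dominance* (DRSD), and at second order it leads to the problem

$$\underset{x\in\mathcal X}{\text{minimize}}\ c^\top x\quad\text{s.t.}\quad f(x,\xi)\succeq_{(2)}^{\mathbb P}f_0(\xi)\quad\forall\,\mathbb P\in\mathcal P. \tag{1}$$

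Peng and Delage (2024) study problem (1) over a Wasserstein ball and offer an axiomatic reason for using it. DRSD is the only extension of stochastic dominance with the following two properties. It is *ambiguity monotone*: dominance under all $\mathbb P\in\mathcal P$ implies preference. It is *maximally ambiguity indecisive*: preference implies dominance under all $\mathbb P\in\mathcal P$. Together the two properties restate the definition, so they leave a natural question open. Does a decision maker who accepts stochastic dominance, and whose beliefs are described by $\mathcal P$, have to use DRSD?

A small example shows what is at stake. There are two scenarios, and the first has probability between 0.6 and 0.8. A fair $\pm1$ gamble must be borne in one of them. DRSD prefers to bear it in the second. Yet we will see that no sequence of robust deteriorations and robustly fair noise moves the gamble from the second scenario to the first, and that a relation satisfying all of our axioms may decline to rank the two options.

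We make four contributions.

- On the axiomatic side, we show that maximal ambiguity indecisiveness need not be assumed. Four axioms that never mention $\mathcal P$ determine a unique ambiguity set and imply the property (Theorem 1). Among the relations with a given ambiguity set, DRSD is therefore the one that ranks the most pairs.

- We determine when ambiguity monotonicity also follows. It always does at first order. At each order $k\ge2$, it does if and only if $\mathcal P$ contains every distribution in its affine hull (Theorem 2). Among type-1 Wasserstein balls, this leaves only radius zero and the set of all distributions. One further axiom, that beliefs do not depend on the stakes, characterizes DRSD for every ambiguity set (Theorem 3).

- On the structural side, we identify the least decisive second-order extension. It is the closure of the Rothschild–Stiglitz construction (Theorem 4). The condition of Theorem 2 thus also decides when DRSD has such a construction.

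- On the data-driven side, we measure how far second-order extensions can be from problem (1). For non-randomized decisions and a type-1 Wasserstein ball of radius $\epsilon$, each lies between DRSD at radius $\epsilon$ and DRSD at radius $2\sqrt{\epsilon(\epsilon+D)}$, where $D$ is the diameter of the support (Theorem 5). The square root is necessary in portfolio problems (Proposition 3).

Section 2 discusses related work, and Section 3 introduces the setting and the axioms. Section 4 settles the uniqueness question. Section 5 describes the least decisive extension, Section 6 treats Wasserstein balls, and Section 7 concludes. The proofs are collected in Appendix A.

**Notation:** The scenario space $\Xi$ is a compact metric space of diameter $D>0$. We write $C(\Xi)$ for its continuous functions and $\mathcal M(\Xi)$ for its Borel probability measures. An *ambiguity set* is a non-empty, convex, weakly closed subset of $\mathcal M(\Xi)$. For $\mathcal P\subseteq\mathcal M(\Xi)$, we write $\operatorname{aff}(\mathcal P)$ for its affine hull and $\operatorname{cone}(\mathcal P)$ for the nonnegative multiples of its members, and we let
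$$\mathcal P^*:=\{h\in C(\Xi):\mathbb E_{\mathbb P}[h]\ge0\ \ \forall\,\mathbb P\in\mathcal P\}.$$
The type-1 Wasserstein distance is $W$, and $\mathcal B(\epsilon)$ is the ball of radius $\epsilon$ around a fixed $\hat{\mathbb P}\in\mathcal M(\Xi)$. The unit mass at $y$ is $\delta_y$.

## 2. Literature Review

Work on robust dominance constraints has mostly taken the relation as given. Dentcheva and Ruszczyński (2010) derive optimality conditions, Guo et al. (2017) treat moment ambiguity, and Mei et al. (2022) and Peng and Delage (2024) develop solution methods for Wasserstein balls. Montes et al. (2014) list six other ways of comparing sets of distributions. Ambiguity monotonicity comes from Delage et al. (2019). Closure of a utility class under composition, on which our invariance axiom relies, is used by Bernard et al. (2023) to construct cost-efficient payoffs under ambiguity.

A second line of work concerns incomplete preferences in the framework of Anscombe and Aumann (1963). Bewley (2002) derives a set of priors when there is a single utility function, and Nehring (2009) relates partial likelihood judgments to first-order dominance. We use the standard description of such preferences by a convex cone (e.g., Dubra et al. 2004).

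The closest results are those of Seidenfeld et al. (1995) and Nau (2006). They found that, when both beliefs and tastes are imprecise, the usual state-independence axioms need not yield a representation by probability–utility pairs. Nau (2006) and Galaabaatar and Karni (2013) recover such representations from stronger axioms. It is thus known that state-dependent utilities can survive in this setting. To our knowledge, it was not known for which ambiguity sets they survive under stochastic dominance, nor how much they can change the resulting constraint.

Three of our tools are also borrowed. Pooling beliefs with marginal utilities as weights comes from the theory of syndicates (Wilson 1968). Reading a utility function as a random target follows Castagnoli and LiCalzi (1996). Repeated summation by parts is the usual way to handle dominance on a grid (Fishburn and LaValle 1995).

## 3. Preliminaries

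### 3.1. Stochastic Dominance

For $k\ge1$, let $\mathcal U_k$ be the set of smooth functions $u:\mathbb R\to\mathbb R$ with $(-1)^{j+1}u^{(j)}\ge0$ for $j=1,\dots,k$. For compactly supported distributions $L$ and $L'$, we write $L\succeq_{(k)}L'$ if $\int u\,dL\ge\int u\,dL'$ for all $u\in\mathcal U_k$. This is the usual $k$-th order dominance (Müller and Stoyan 2002).

By mollification, the inequality extends to all $C^k$ functions with the same sign pattern. The class $\mathcal U_k$ contains the increasing affine maps. It is closed under composition, because every term in Faà di Bruno's formula for $(u\circ v)^{(j)}$ has the sign $(-1)^{j+1}$.

### 3.2. Prospects and Robust Dominance

As in Peng and Delage (2024), an unambiguous randomization device is available. We take it to be a uniform random variable independent of the scenario $\xi$, and $\mathbb E_{\mathbb P}$ integrates over both $\xi\sim\mathbb P$ and the device.

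A *prospect* is a bounded random variable $X$ whose conditional law $X_\xi$ given $\xi$ is weakly continuous in $\xi$. Prospects with the same conditional laws are identified, and any random variable with these laws is a *version* of the prospect. A prospect is *non-randomized* if it is a continuous function of $\xi$ alone.

The mixture $\lambda X\oplus(1-\lambda)Z$ has conditional laws $\lambda X_\xi+(1-\lambda)Z_\xi$. The distance between two prospects is $\sup_\xi W(X_\xi,Y_\xi)$. We write $X_n\to X$ if the $X_n$ are uniformly bounded and their distance to $X$ tends to zero.

**Definition 1 (DRSD).** We write $X\succeq_{(k)}^{\mathcal P}Y$ if $\mathbb E_{\mathbb P}[u(X)]\ge\mathbb E_{\mathbb P}[u(Y)]$ for all $\mathbb P\in\mathcal P$ and $u\in\mathcal U_k$.

We will test beliefs with bets. Given $h\in C(\Xi)$ with $|h|\le1$ and compactly supported distributions $L$ and $L'$, the *bet* $B_h(L,L')$ pays according to $L$ with probability $(1+h(\xi))/2$, and according to $L'$ otherwise. The bet $B_0(L,L')$ is decided by a fair coin.

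### 3.3. Four Axioms

**Definition 2.** A reflexive and transitive relation $\succeq$ on prospects is *admissible of order $k$* if it satisfies the following.

- **(A1) Independence.** For all $Z$ and $\lambda\in(0,1)$, $X\succeq Y$ if and only if $\lambda X\oplus(1-\lambda)Z\succeq\lambda Y\oplus(1-\lambda)Z$.
- **(A2) Continuity.** If $X_n\succeq Y_n$, $X_n\to X$ and $Y_n\to Y$, then $X\succeq Y$.
- **(A3) Statewise monotonicity.** If $X_\xi\succeq_{(k)}Y_\xi$ for all $\xi$, then $X\succeq Y$. Moreover, $0\not\succeq1$.
- **(A4) Invariance.** If $X\succeq Y$ and $u\in\mathcal U_k$, then $u(X)\succeq u(Y)$.

The first three axioms are customary. The fourth distinguishes a dominance relation from an individual preference: a verdict must survive when money is converted into any utility of the class.

DRSD satisfies all four axioms for every ambiguity set. For $k\ge2$, any admissible relation could take its place in problem (1) without loss of convexity. Indeed, if $f$ is concave in $x$, the average of two feasible decisions dominates their mixture by (A3), and the mixture dominates the reference by (A1).

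## 4. An Axiomatic Analysis of DRSD Constraints

### 4.1. The Revealed Ambiguity Set

Our first result derives the ambiguity set from the relation.

**Theorem 1.** *Let $\succeq$ be admissible of order $k\ge1$. There is exactly one ambiguity set $\mathcal P$ such that, for all prospects $X$ and $Y$,*

$$X\succeq_{(1)}^{\mathcal P}Y\ \Longrightarrow\ X\succeq Y\ \Longrightarrow\ X\succeq_{(k)}^{\mathcal P}Y. \tag{2}$$

*It is characterized by the property that $B_h(\delta_1,\delta_0)\succeq B_0(\delta_1,\delta_0)$ if and only if $h\in\mathcal P^*$.*

We say that $\succeq$ *reveals* $\mathcal P$. The second implication in (2) is maximal ambiguity indecisiveness. For $k=1$, the theorem shows that DRSD relations are the only admissible ones.

Every admissible relation also extends stochastic dominance in the sense of Peng and Delage (2024). If a prospect has the same law under all $\mathbb P\in\mathcal P$, the first implication makes it equivalent to the scenario-independent prospect with that law. On such prospects, $\succeq$ coincides with $\succeq_{(k)}$ by (A3) and the second implication.

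### 4.2. Uniqueness of the Extension

It remains to decide whether ambiguity monotonicity is forced as well. We first construct competitors to DRSD.

A *committee* is a finite list of pairs $(\mathbb Q_i,u_i)\in\mathcal M(\Xi)\times\mathcal U_k$. It is *consistent with $\mathcal P$* if

$$p_s:=\sum_i u_i'(s)\,\mathbb Q_i\in\operatorname{cone}(\mathcal P)\qquad\forall\,s\in\mathbb R.$$

Individual members may hold beliefs outside $\mathcal P$, but at every payoff level the pooled belief must lie inside it. For $\mathcal P\subseteq\mathcal Q\subseteq\mathcal M(\Xi)$, we write $X\succeq_{(k)}^{\mathcal P,\mathcal Q}Y$ if

$$\sum_i\mathbb E_{\mathbb Q_i}[u_i(X)-u_i(Y)]\ge0 \tag{3}$$

for every committee that is consistent with $\mathcal P$ and has all of its beliefs in $\mathcal Q$.

**Proposition 1.** *Let $k\ge2$, let $\mathcal P$ be an ambiguity set, and let $\mathcal P\subseteq\mathcal Q\subseteq\mathcal M(\Xi)$. Then $\succeq_{(k)}^{\mathcal P,\mathcal Q}$ is admissible of order $k$ and reveals $\mathcal P$. If also $\mathcal Q\subseteq\operatorname{aff}(\mathcal P)$, then, with $G:=(\delta_{-1}+\delta_1)/2$,*

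$$B_h(\delta_0,G)\succeq_{(k)}^{\mathcal P,\mathcal Q}B_0(\delta_0,G)\iff h\in\mathcal Q^*. \tag{4}$$

Such a relation uses $\mathcal P$ to decide where it wants to receive money, and the larger set $\mathcal Q$ to decide where it wants to avoid risk. In the example of Section 1, taking $\mathcal Q=\mathcal M(\Xi)$ and $h=\pm(1,-1)$ shows that the two placements of the gamble are not ranked.

**Definition 3.** An ambiguity set is *flat* if $\mathcal P=\mathcal M(\Xi)\cap\operatorname{aff}(\mathcal P)$.

An ambiguity set defined by a family of equalities $\mathbb E_{\mathbb P}[\phi]=b$ is flat. Known moments and known marginals are examples. When $\Xi$ is finite, every flat set has this form.

**Theorem 2.** *Let $k\ge2$ and let $\mathcal P$ be an ambiguity set. If $\mathcal P$ is flat, then $\succeq_{(k)}^{\mathcal P}$ is the only admissible relation of order $k$ that reveals $\mathcal P$. Otherwise there is at least a continuum of such relations, and all of them except $\succeq_{(k)}^{\mathcal P}$ violate ambiguity monotonicity.*

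For any $\mathbb Q\in\mathcal M(\Xi)$ and $\kappa\in(0,1]$ with $\kappa D\le\epsilon$, we have $\kappa\mathbb Q+(1-\kappa)\hat{\mathbb P}\in\mathcal B(\epsilon)$. The affine hull of a ball of positive radius therefore contains every distribution.

**Corollary 1.** *For $k\ge2$, DRSD is the only admissible relation of order $k$ that reveals $\mathcal B(\epsilon)$ if and only if $\epsilon=0$ or $\mathcal B(\epsilon)=\mathcal M(\Xi)$.*

These two cases are the empirical and distribution-free models at the two ends of the family studied by Peng and Delage (2024).

### 4.3. Restoring Uniqueness

Equivalence (4) points to the missing assumption. It is a version of Savage's (1954) fourth postulate in which the prizes may be risky.

- **(A5) Stake independence.** If $B_h(\delta_1,\delta_0)\succeq B_0(\delta_1,\delta_0)$ and $L\succeq_{(k)}L'$, then $B_h(L,L')\succeq B_0(L,L')$.

**Theorem 3.** *Let $k\ge1$. A relation is admissible of order $k$ and satisfies (A5) if and only if it equals $\succeq_{(k)}^{\mathcal P}$ for some ambiguity set $\mathcal P$, which is then unique.*

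## 5. The Least Decisive Second-Order Extension

From now on $k=2$, and $\trianglerighteq^{\mathcal P}$ denotes the relation $\succeq_{(2)}^{\mathcal P,\mathcal M(\Xi)}$, in which all consistent committees are consulted. We describe it in two further ways.

The first uses the moves of Rothschild and Stiglitz (1970). Passing from $X$ to $Y$ is a *deterioration* if $X\succeq_{(1)}^{\mathcal P}Y$. It is an *addition of noise* if the two prospects have versions with $\mathbb E_{\mathbb P}[Y-X\mid X]=0$ for all $\mathbb P\in\mathcal P$.

The second uses shortfalls. A *target* is a finitely valued random variable $T$, specified by its joint law with $\xi$, with the pair independent of the randomization device. It is *consistent with $\mathcal P$* if the law of $\xi$ given $T>s$ belongs to $\mathcal P$ whenever this event has positive probability.

**Theorem 4.** *For an ambiguity set $\mathcal P$ and prospects $X$ and $Y$, the following are equivalent.*

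*(a) $X\succeq Y$ for every admissible relation of order 2 that reveals $\mathcal P$.*

*(b) $X\trianglerighteq^{\mathcal P}Y$.*

*(c) $\mathbb E[(T-X)^+]\le\mathbb E[(T-Y)^+]$ for every target consistent with $\mathcal P$.*

*(d) There are prospects $X_n\to X$ and $Y_n\to Y$ such that each $Y_n$ is reached from $X_n$ by finitely many deteriorations and additions of noise.*

DRSD checks (c) for constant targets only. Combining Theorems 2 and 4 gives a statement that no longer refers to our axioms.

**Corollary 2.** *Second-order DRSD over an ambiguity set $\mathcal P$ is equivalent to property (d) for all pairs of prospects if and only if $\mathcal P$ is flat.*

## 6. Data-Driven Constraints with a Wasserstein Ambiguity Set

### 6.1. A Square-Root Law

Suppose that a decision maker's bets reveal $\mathcal B(\epsilon)$ with $\epsilon>0$, and that we do not know which admissible relation is in use. Can we satisfy all of them by solving problem (1) with a larger radius?

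For randomized decisions, no nontrivial radius suffices. By (4), $\trianglerighteq^{\mathcal B(\epsilon)}$ prefers $B_h(\delta_0,G)$ to $B_0(\delta_0,G)$ only if $h\ge0$ everywhere. For non-randomized decisions, there is a bound that depends on neither the dimension nor the sample size.

**Theorem 5.** *Let $\epsilon>0$ and $\bar\epsilon:=2\sqrt{\epsilon(\epsilon+D)}$. If $\succeq$ is admissible of order 2 and reveals $\mathcal B(\epsilon)$, then for all non-randomized prospects $X$ and $Y$,*

$$X\succeq_{(2)}^{\mathcal B(\bar\epsilon)}Y\ \Longrightarrow\ X\succeq Y\ \Longrightarrow\ X\succeq_{(2)}^{\mathcal B(\epsilon)}Y.$$

The optimal value under any such extension is thus bracketed by two instances of problem (1).

### 6.2. Protection Outside the Ball

The least decisive extension controls violations of dominance under all distributions, in the manner of robust satisficing (Long et al. 2023).

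**Proposition 2.** *Let $\epsilon>0$ and $X\trianglerighteq^{\mathcal B(\epsilon)}Y$. For every $w\ge\epsilon$ and $\mathbb Q\in\mathcal B(w)$,*

$$\sup_{t\in\mathbb R}\ \mathbb E_{\mathbb Q}\big[(t-X)^+-(t-Y)^+\big]\le\Big(\frac w\epsilon-1\Big)\,\mathbb E_{\hat{\mathbb P}}[X-Y]. \tag{5}$$

For empirical laws, the left side is the distance from feasibility used by Peng and Delage (2024, Proposition 12). A decision can therefore risk a large out-of-sample violation only if it has a proportionate in-sample gain. DRSD does not imply (5), as the proof of the next result shows.

### 6.3. A Two-Asset Portfolio Problem

**Proposition 3.** *Let $0<\epsilon\le D/8$. There are a box $\Xi\subset\mathbb R^2$ of diameter $D$ in the $\ell_1$ metric, an empirical distribution $\hat{\mathbb P}$ with two observations, and a long-only reference portfolio $x_0$ such that:*

1. *the only long-only portfolio $x$ with $\xi^\top x\trianglerighteq^{\mathcal B(\epsilon)}\xi^\top x_0$ is $x_0$;*
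2. *the long-only portfolio with the highest empirical mean differs from $x_0$ and satisfies the second-order DRSD constraint with radius $\sqrt{\epsilon D}/8$.*

The radius in Theorem 5 therefore has the right order. In particular, no fixed multiple of $\epsilon$ can replace it.

## 7. Concluding Remarks

Under axioms (A1)–(A4), the two properties used to justify DRSD play different roles. Maximal ambiguity indecisiveness is automatic. Beyond first order, ambiguity monotonicity is automatic exactly for flat ambiguity sets. For all other sets, including nontrivial type-1 Wasserstein balls, it amounts to assuming that beliefs do not depend on the stakes. At second order, dropping this assumption can have the same effect as raising the radius from $\epsilon$ to order $\sqrt{\epsilon D}$.

We have not determined the best constant in the square-root law, nor its analogue at orders $k\ge3$. It would also be useful to find an exact solution method for the constraint $\trianglerighteq^{\mathcal B(\epsilon)}$ and to test the value of guarantee (5) on market data.

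## Appendix A: Proofs

### A.1. Two Lemmas

Let $X\ominus Y$ denote the map $\xi\mapsto X_\xi-Y_\xi$. For $h\in C(\Xi)$ and a signed measure $\gamma$ on $\mathbb R$, let $h\gamma$ denote the map $\xi\mapsto h(\xi)\gamma$. For example,
$$B_h(L,L')\ominus B_0(L,L')=\tfrac12h\,(L-L').$$
For integers $i$, define

$$\beta_{1,i}:=\delta_{i+1}-\delta_i,\qquad\beta_{j+1,i}:=\beta_{j,i}-\beta_{j,i+1}.$$

With $\Delta$ the forward difference operator, $\int u\,d\beta_{j,i}=(-1)^{j+1}\Delta^ju(i)$. This is nonnegative for $u\in\mathcal U_k$ and $j\le k$. For $j\le k$, the measure $\beta_{j,i}$ is therefore a positive multiple of some $L-L'$ with $L\succeq_{(k)}L'$.

**Lemma 1.** *Let $\succeq$ be admissible of order $k$, and let $\mathcal K:=\{c(X\ominus Y):c>0,\ X\succeq Y\}$.*

*(i) $\mathcal K$ is a convex cone, it is invariant under increasing affine changes of the payoff scale, and $X\succeq Y$ if and only if $X\ominus Y\in\mathcal K$.*

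*(ii) For nonzero, compactly supported signed measures $\gamma_1,\dots,\gamma_n$ of total mass zero, the set $\{(h_1,\dots,h_n):\sum_lh_l\gamma_l\in\mathcal K\}$ is closed in $C(\Xi)^n$.*

*(iii) $g\beta_{j,i}\in\mathcal K$ whenever $g\in C(\Xi)$ is nonnegative and $j\le k$.*

**Proof.** (i) Two applications of (A1) and transitivity show that a mixture of two ranked pairs is ranked. This gives convexity, and invariance follows from (A4). Now suppose that $X\ominus Y=c(X'\ominus Y')$ with $X'\succeq Y'$, and put $\lambda:=1/(1+c)$. Then
$$\lambda X\oplus(1-\lambda)Y'=\lambda Y\oplus(1-\lambda)X'\succeq\lambda Y\oplus(1-\lambda)Y',$$
so $X\succeq Y$ by (A1).

(ii) Write $\gamma_l=c_l(L_l-L_l')$ with probability measures $L_l$ and $L_l'$. Given a convergent sequence in the set, rescale it by a common constant so that $|c_lh_l|\le1$ throughout. Then $\sum_lh_l\gamma_l=2n(X\ominus Y)$, where $X$ and $Y$ are the equal mixtures of the bets $B_{c_lh_l}(L_l,L_l')$ and $B_0(L_l,L_l')$, respectively. The prospects $X$ converge along the sequence, so (A2) applies.

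(iii) If $0\le g\le1$ and $L\succeq_{(k)}L'$, then $B_g(L,L')\succeq B_0(L,L')$ by (A3). Rescaling gives the claim. □

**Lemma 2.** *Let $\succeq$ be admissible of order $k$, let $l\le k$, and let $\mathcal P$ be an ambiguity set. Suppose that $h\beta_{j,0}\in\mathcal K$ for all $h\in\mathcal P^*$ and $j\le l$. Then $X\succeq_{(l)}^{\mathcal P}Y$ implies $X\succeq Y$.*

**Proof.** Let $S$ be an independent sum of $l+1$ uniform variables on $[0,1]$. Put $\tilde X:=\lfloor X+S\rfloor+1$ and $\tilde Y:=\lfloor Y+S\rfloor$. These are prospects within distance $l+2$ of $X$ and $Y$. It suffices to prove $\tilde X\succeq\tilde Y$, since we can then apply this conclusion to $NX$ and $NY$, divide by $N$, and use (A2).

Let $n$ exceed all values of $\tilde X$ and $\tilde Y$. For an integer $y\le n$, start from $\delta_y=\delta_n-\sum_{i=y}^{n-1}\beta_{1,i}$ and repeatedly substitute $\beta_{j,i}=\beta_{j,n}+\sum_{i'=i}^{n-1}\beta_{j+1,i'}$. This gives

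$$\delta_y=\delta_n-\sum_{j=1}^{l-1}\binom{n-y+j-1}{j}\beta_{j,n}+\sum_{i<n}\varphi_i(y)\beta_{l,i},\qquad\varphi_i(y):=-\binom{i-y+l-1}{l-1}\mathbf 1\{y\le i\}.$$

Hence $\tilde X\ominus\tilde Y=\sum_{j<l}h_j'\beta_{j,n}+\sum_{i<n}h_i\beta_{l,i}$, a finite sum with continuous coefficients. By Lemma 1(i), it remains to show that all coefficients lie in $\mathcal P^*$ when $n$ is large.

First, $h_i=\mathbb E[\varphi_i(\tilde X)-\varphi_i(\tilde Y)\mid\xi]$. Pascal's rule gives $(-1)^{j+1}\Delta^j\varphi_i\ge0$ on the integers for $j\le l$. The function $y\mapsto\mathbb E[\varphi_i(\lfloor y+S\rfloor)]$ is $C^l$, and its $j$-th derivative is an average of values of $\Delta^j\varphi_i$. Since $X\succeq_{(l)}^{\mathcal P}Y$ and $\varphi_i$ is nondecreasing, we get $h_i\in\mathcal P^*$.

Second, $\binom{n-y+j-1}{j}$ is a polynomial in $n-y$ of degree $j$ with leading coefficient $1/j!$. Thus $(j-1)!\,n^{1-j}h_j'$ converges uniformly to $\mathbb E[\tilde X-\tilde Y\mid\xi]=\mathbb E[X-Y\mid\xi]+1$. This limit has expectation at least 1 under every $\mathbb P\in\mathcal P$, so $h_j'\in\mathcal P^*$ for large $n$. □

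### A.2. Proof of Theorem 1

Let $H:=\{h\in C(\Xi):h\beta_{1,0}\in\mathcal K\}$. By Lemma 1 and (A3), $H$ is a closed convex cone that contains the nonnegative functions but not the constant $-1$. Define
$$\mathcal P:=\{\mathbb P\in\mathcal M(\Xi):\mathbb E_{\mathbb P}[h]\ge0\ \ \forall h\in H\}.$$
By the Hahn–Banach and Riesz theorems, every $h\notin H$ is separated from $H$ by a signed measure, which must be nonnegative. Therefore $\mathcal P$ is an ambiguity set and $H=\mathcal P^*$. Lemma 2 with $l=1$ gives the first implication in (2).

For the second implication, we claim that

$$X\succeq Y\ \Longrightarrow\ \mathbb E[X-Y\mid\xi]\in H. \tag{6}$$

After an affine change of scale, we may assume that $X$ and $Y$ take values in $[0,1]$. Fix $\eta\in(0,1)$. By (A4), $\eta X+s\succeq\eta Y+s$ for every $s$. Mixing over finer and finer grids of values of $s$ and using (A2), we get $\eta X+S\succeq\eta Y+S$, where $S$ is independent and uniform on $[0,1]$.

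Given $\xi$, the variable $\eta X+S$ has density 1 on $[\eta,1]$. It puts mass $\eta\,\mathbb E[X\mid\xi]$ on $[1,1+\eta]$ and its remaining mass on $[0,\eta]$. It can thus be written as $\eta X^\eta\oplus(1-\eta)Z$, where $Z$ is uniform on $[\eta,1]$. Here $X^\eta$ is a prospect that lies in $[1,1+\eta]$ with conditional probability $\mathbb E[X\mid\xi]$, and in $[0,\eta]$ otherwise.

The same decomposition holds for $Y$, with the same $Z$. Canceling $Z$ by (A1) gives $X^\eta\succeq Y^\eta$. As $\eta\to0$, these prospects converge to $\{0,1\}$-valued ones whose difference is $\mathbb E[X-Y\mid\xi]\,\beta_{1,0}$. This proves (6).

If $X\succeq Y$ and $u\in\mathcal U_k$, we apply (6) to $u(X)\succeq u(Y)$ and obtain $X\succeq_{(k)}^{\mathcal P}Y$.

Finally, for any ambiguity set, both outer relations in (2) prefer $B_h(\delta_1,\delta_0)$ to $B_0(\delta_1,\delta_0)$ exactly when $h\in\mathcal P^*$. Hence (2) determines $\mathcal P^*$, which determines $\mathcal P$ by separation. □

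### A.3. Proof of Proposition 1

The left side of (3) is linear in $X\ominus Y$ and continuous, and it is nonnegative under statewise dominance. The one-member committees $(\mathbb P,\mathrm{id})$ with $\mathbb P\in\mathcal P$ are consistent. This gives reflexivity, transitivity and (A1)–(A3).

If $(\mathbb Q_i,u_i)_i$ is consistent and $v\in\mathcal U_k$, then $(\mathbb Q_i,u_i\circ v)_i$ is also consistent, because its pooled belief is $v'(s)p_{v(s)}$. This gives (A4).

On $h\beta_{1,0}$, the left side of (3) equals $\int_0^1\int h\,dp_s\,ds$, which is nonnegative for $h\in\mathcal P^*$. The one-member committees give the converse, so the relation reveals $\mathcal P$.

In (4), the implication from right to left holds member by member, since each $u_i$ is concave. For the converse, take $\mathbb Q\in\mathcal Q$. As $\mathcal P$ is convex and $\mathbb Q\in\operatorname{aff}(\mathcal P)$, there are $a\ge0$ and $\mathbb P\in\mathcal P$ with $\mathbb Q+a\mathbb P\in\operatorname{cone}(\mathcal P)$. For $\eta>0$, consider the two members
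$$(\mathbb Q,\,-e^{-s})\qquad\text{and}\qquad\big(\mathbb P,\ a(s/\eta-\eta e^{-2s})\big).$$
Both utilities lie in $\mathcal U_k$. The committee is consistent because $1/\eta+2\eta e^{-2s}\ge e^{-s}$. On $h(\delta_0-G)$, the left side of (3) equals
$$(\cosh1-1)\,\mathbb E_{\mathbb Q}[h]+a\eta(\cosh2-1)\,\mathbb E_{\mathbb P}[h].$$
Letting $\eta\to0$ gives $\mathbb E_{\mathbb Q}[h]\ge0$. □

### A.4. Proof of Theorem 2

Suppose that $\mathcal P$ is flat. Then

$$p,p'\in\operatorname{cone}(\mathcal P)\ \text{ and }\ p-p'\ge0\quad\Longrightarrow\quad p-p'\in\operatorname{cone}(\mathcal P), \tag{7}$$

because $p-p'$ is either zero or a positive multiple of a probability measure in $\operatorname{aff}(\mathcal P)$.

Let $\succeq$ be admissible of order $k$ and reveal $\mathcal P$. By Theorem 1 and Lemma 2, it suffices to show that $h\beta_{j,0}\in\mathcal K$ for $h\in\mathcal P^*$ and $j\le k$. Assume that this fails for some $h$ and $j$.

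Identify the maps $\sum_{i=0}^{j-1}g_i\beta_{1,i}$ with $C(\Xi)^j$. By Lemma 1(ii) and separation, there are signed measures $p_0^1,\dots,p_{j-1}^1$ such that the functional $\sum_i\int g_i\,dp_i^1$ is nonnegative on the elements of $\mathcal K$ in this space and negative at $h\beta_{j,0}$. Put $p_i^{l+1}:=p_i^l-p_{i+1}^l$. For $i+l\le j$, the functional takes the value $\int g\,dp_i^l$ at $g\beta_{l,i}$.

By Lemma 1(iii), every $p_i^l$ is nonnegative. Since $g\beta_{1,i}\in\mathcal K$ for all $g\in\mathcal P^*$, every $p_i^1$ lies in $\operatorname{cone}(\mathcal P)$. Induction on $l$ with (7) gives $p_0^j\in\operatorname{cone}(\mathcal P)$. Hence $\int h\,dp_0^j\ge0$, a contradiction.

Now suppose that $\mathcal P$ is not flat. Choose a probability measure $\mathbb Q\in\operatorname{aff}(\mathcal P)\setminus\mathcal P$ and some $\mathbb P\in\mathcal P$, and put $\mathbb Q_\theta:=\theta\mathbb Q+(1-\theta)\mathbb P$. Since $\mathcal P$ is closed, $\mathbb Q_\theta\notin\mathcal P$ for all $\theta$ in some interval $(\theta_0,1]$.

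For such a $\theta$, separation provides $h$ with $|h|\le1$ and
$$\mathbb E_{\mathbb Q_\theta}[h]=0<\min_{\mathbb P'\in\mathcal P}\mathbb E_{\mathbb P'}[h].$$
Then $\mathbb E_{\mathbb Q_{\theta'}}[h]<0$ for all $\theta'>\theta$. By (4), the relations of Proposition 1 with $\mathcal Q=\mathcal P\cup\{\mathbb Q_\theta\}$ are pairwise distinct. By (2), an admissible relation that reveals $\mathcal P$ is ambiguity monotone only if it equals $\succeq_{(k)}^{\mathcal P}$. □

### A.5. Proof of Theorem 3

DRSD satisfies (A5), since the expected utilities of the two bets differ by $\frac12\mathbb E_{\mathbb P}[h]\int u\,d(L-L')$. Conversely, let an admissible relation reveal $\mathcal P$ and satisfy (A5). Then $h\beta_{j,0}\in\mathcal K$ for all $h\in\mathcal P^*$ and $j\le k$. Lemma 2 and Theorem 1 complete the proof. □

### A.6. Proof of Theorem 4

**(a) implies (b).** This follows from Proposition 1.

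**(b) implies (c).** Let $T$ take the values $t_i$ with probabilities $a_i$, and let $\mathbb Q_i$ be the law of $\xi$ given $T=t_i$. Let $u_i$ be the convolution of $a_i\min(\cdot,t_i)$ with a common smooth, compactly supported probability density. The pooled belief of $(\mathbb Q_i,u_i)_i$ is an average of the measures $\Pr(\xi\in\cdot\,,\,T>s)$, so this committee is consistent. Shrinking the support of the density in (3) gives (c).

**(c) implies (a) and (d).** Call a step *elementary* if it subtracts from the conditional laws either $h\beta_{1,i}$ with $h\in\mathcal P^*$, or $g\beta_{2,i}$ with $g\in C(\Xi)$ nonnegative. A step of the first kind is a deterioration. A step of the second kind moves mass $g(\xi)$ from $i+1$ to each of its two neighbors, so it is an addition of noise. Every relation in (a) ranks both kinds, by Theorem 1 and Lemma 1(iii).

We prove the following claim. If $X$ and $Y$ take values in $[0,n]$ and satisfy (c), then some $[0,n]$-valued prospects within distance 2 of them are joined by finitely many elementary steps. Property (c) is invariant under increasing affine maps. Magnifying the payoffs, applying the claim and scaling back therefore gives (d), and (A2) then gives (a).

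Let $S$ be independent and uniform on $[0,1)$. Put $\tilde X:=\lfloor X+S\rfloor$ and $\tilde Y:=\lfloor Y+S\rfloor$, and define
$$m_i:=\mathbb E[\min(X,i)-\min(Y,i)\mid\xi].$$
Since $\Pr(\tilde X>i\mid X)=\min(X,i+1)-\min(X,i)$, we have
$$\tilde X\ominus\tilde Y=\sum_{i=0}^{n-1}(m_{i+1}-m_i)\beta_{1,i},\qquad m_0=0.$$

Let $\mathcal N\subseteq C(\Xi)^n$ be the convex cone generated by the elementary steps on $\{0,\dots,n\}$. Suppose that $\tilde X\ominus\tilde Y$ is not in its closure. Separation then gives measures $p_0\ge\dots\ge p_{n-1}$ in $\operatorname{cone}(\mathcal P)$ such that, with $p_n:=0$,
$$0>\sum_{i=0}^{n-1}\int(m_{i+1}-m_i)\,dp_i=\sum_{i=0}^{n-1}\int m_{i+1}\,d(p_i-p_{i+1}).$$
Scale these measures so that $p_0$ has mass one, and define a target by $\Pr(\xi\in\cdot\,,\,T=i+1):=p_i-p_{i+1}$. This target is consistent with $\mathcal P$ and violates (c). Hence there are elements $\sigma\in\mathcal N$ arbitrarily close to $\tilde X\ominus\tilde Y$.

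Let $Z$ be uniform on $\{0,\dots,n\}$, fix a small $\lambda>0$, and put $X':=(1-\lambda)\tilde X\oplus\lambda Z$. Define $Y'$ by $X'\ominus Y'=(1-\lambda)\sigma$. For $\sigma$ close enough, both $X'$ and $Y'$ give every grid point conditional probability at least $\lambda/(2n+2)$, and they lie within distance 2 of $X$ and $Y$.

Write $(1-\lambda)\sigma=\sigma_1+\dots+\sigma_r$ as a sum of generators of $\mathcal N$. Starting from $X'$, subtract $\sigma_1/N,\dots,\sigma_r/N$ in turn, and repeat this $N$ times. Every intermediate point is within $O(1/N)$ of the segment from $X'$ to $Y'$, so it is a prospect when $N$ is large. This proves the claim.

**(d) implies (b).** The relation $\trianglerighteq^{\mathcal P}$ is transitive and continuous, and it ranks deteriorations by Theorem 1. For an addition of noise and a consistent committee, concavity gives
$$\sum_i\mathbb E_{\mathbb Q_i}[u_i(Y)-u_i(X)]\le\sum_i\mathbb E_{\mathbb Q_i}[u_i'(X)(Y-X)].$$
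Partition the range of $X$ into short intervals $I$, and choose a point $s_I$ in each. As the mesh tends to zero, the right side is the limit of
$$\sum_I\int\mathbb E\big[(Y-X)\mathbf 1\{X\in I\}\,\big|\,\xi\big]\,dp_{s_I}.$$
Each term vanishes because $p_{s_I}\in\operatorname{cone}(\mathcal P)$. □

### A.7. Proof of Theorem 5

The second implication is part of Theorem 1. For the first, we verify condition (c) of Theorem 4. We use two standard facts (Villani 2009). First, $W(\mathbb P,\mathbb Q)=\|\mathbb P-\mathbb Q\|$, where $\|\cdot\|$ is the supremum of integrals of 1-Lipschitz functions. Second, couplings with a common marginal can be glued.

Put $g_t:=(t-X)^+-(t-Y)^+$ and $A:=\{\xi:X(\xi)<Y(\xi)\}$. Since $X$ and $Y$ are functions of $\xi$, the positive part $g_t^+$ vanishes outside $A$ and the negative part $g_t^-$ vanishes on $A$. Both parts are bounded and nondecreasing in $t$. Fix a target $T$ consistent with $\mathcal B(\epsilon)$. We must show that $\mathbb E[g_T(\xi)]\le0$. Set
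$$\theta:=\sqrt{\frac{\epsilon}{\epsilon+D}},\qquad\rho:=\Big(\frac{1-\theta}{1+\theta}\Big)^2.$$

**Step 1: grouping the targets.** Let $V$ be uniform on $(0,1]$ and conditionally independent of $\xi$ given $T$, with $T=\tau(V)$ for a nonincreasing function $\tau$. The measures $m_v:=\Pr(\xi\in\cdot\,,\,V\le v)$ interpolate linearly between the measures $\Pr(\xi\in\cdot\,,\,T>s)$. Consistency therefore gives $\|m_v-v\hat{\mathbb P}\|\le v\epsilon$.

For $j\ge0$, let $\mathbb Q_j$ be the law of $\xi$ given $\rho^{j+1}<V\le\rho^j$. By the triangle inequality,
$$W(\mathbb Q_j,\hat{\mathbb P})\le r:=\epsilon\,\frac{1+\rho}{1-\rho}=\epsilon\,\frac{1+\theta^2}{2\theta}.$$
On this event $t_j\le T\le t_{j+1}$, where $t_j:=\tau(\rho^j)$. Hence

$$\begin{aligned}\mathbb E[g_T(\xi)]&\le(1-\rho)\sum_{j\ge0}\rho^j\Big(\mathbb E_{\mathbb Q_j}[g_{t_{j+1}}^+]-\mathbb E_{\mathbb Q_j}[g_{t_j}^-]\Big)\\&\le(1-\rho)\sum_{j\ge0}\rho^j\Big(\mathbb E_{\mathbb Q_j}[g_{t_{j+1}}^+]-\rho\,\mathbb E_{\mathbb Q_{j+1}}[g_{t_{j+1}}^-]\Big).\end{aligned} \tag{8}$$

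The second line drops the first negative term and shifts the index of the others. We now fix $j$, put $t:=t_{j+1}$, and show that the corresponding term in the last sum is nonpositive.

**Step 2: merging two neighboring laws.** Take random variables $\hat\zeta\sim\hat{\mathbb P}$, $\zeta\sim\mathbb Q_j$ and $\zeta'\sim\mathbb Q_{j+1}$ such that $\zeta$ and $\zeta'$ are each at expected distance at most $r$ from $\hat\zeta$. Let $\zeta'':=\zeta$ if $\zeta\in A$, and $\zeta'':=\zeta'$ otherwise. Its law $\tilde{\mathbb Q}$ satisfies $W(\tilde{\mathbb Q},\hat{\mathbb P})\le2r$.

Moreover, $g_t^+(\zeta'')\ge g_t^+(\zeta)$ and $g_t^-(\zeta'')\le g_t^-(\zeta')$. The term in parentheses is therefore at most $\mathbb E_{\tilde{\mathbb Q}}[g_t^+-\rho g_t^-]$.

**Step 3: reweighting.** The last expectation is a positive multiple of $\mathbb E_{\mathbb P'}[g_t]$, where $\mathbb P'$ is the probability measure proportional to $(\mathbf 1_A+\rho\mathbf 1_{A^c})\tilde{\mathbb Q}$. Let $a:=\tilde{\mathbb Q}(A)$. The total variation distance between $\mathbb P'$ and $\tilde{\mathbb Q}$ is zero if $a\in\{0,1\}$. Otherwise, by the Cauchy–Schwarz inequality, it is
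$$\frac{a}{a+\rho(1-a)}-a=\frac{1-\rho}{1/(1-a)+\rho/a}\le\frac{1-\rho}{(1+\sqrt\rho)^2}=\theta.$$
Consequently,
$$W(\mathbb P',\hat{\mathbb P})\le2r+\theta D=\frac\epsilon\theta+(\epsilon+D)\theta=\bar\epsilon.$$
The hypothesis gives $\mathbb E_{\mathbb P'}[g_t]\le0$, so every term in the last sum of (8) is nonpositive. □

### A.8. Proof of Proposition 2

Fix $t$, put $\kappa:=\epsilon/w$, and let $\bar t$ exceed $t$ and all values of $X$ and $Y$. With probability $\kappa$, let $T=t$ and $\xi\sim\mathbb Q$. Otherwise let $T=\bar t$ and $\xi\sim\hat{\mathbb P}$. This target is consistent with $\mathcal B(\epsilon)$, because $W(\kappa\mathbb Q+(1-\kappa)\hat{\mathbb P},\hat{\mathbb P})\le\kappa w$. Theorem 4(c) gives
$$\kappa\,\mathbb E_{\mathbb Q}\big[(t-X)^+-(t-Y)^+\big]\le(1-\kappa)\,\mathbb E_{\hat{\mathbb P}}[X-Y],$$
which is (5). □

### A.9. Proof of Proposition 3

Put $R:=\sqrt{2D/\epsilon}\ge4$. After rescaling all returns, we may assume that $D=2R$ and $\epsilon=4/R$, so that $\sqrt{\epsilon D}/8=\sqrt8/8<3/8$. Let
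$$\Xi:=[-1,1]\times[-R,R-2],\qquad x_0:=(1-1/R,\ 1/R),\qquad Y:=\xi^\top x_0,$$
and let the observations be $(1,R-2)$ and $(-1,-R)$. The empirical means of the two assets are $0$ and $-1$. The observed values of $Y$ are $2-3/R$ and $-2+1/R$.

**Second claim.** The portfolio with the highest empirical mean is $x=(1,0)$, with return $X=\xi_1\in[-1,1]$. Let $\mathbb P\in\mathcal B(3/8)$ and $g_t:=(t-X)^+-(t-Y)^+$. There are three cases.

- If $t\le-1$, then $g_t\le0$ on $\Xi$.
- If $-1\le t\le1$, then $\mathbb E_{\hat{\mathbb P}}[g_t]=-(1-1/R)/2\le-3/8$. The gradient of $g_t$ takes only the values $0$, $-x$, $x_0$ and $x_0-x$, so $g_t$ is 1-Lipschitz for the $\ell_1$ metric. Hence $\mathbb E_{\mathbb P}[g_t]\le0$.
- If $t\ge1$, then $g_t\le Y-X=(\xi_2-\xi_1)/R$, whose expectation under $\mathbb P$ is at most $(-1+3/8)/R<0$.

**First claim.** Every long-only portfolio has a return of the form $X_\alpha=Y+\alpha(\xi_1-\xi_2)/R$ with $\alpha\le1$. If $\alpha<0$, its empirical mean is below that of $Y$, so it is infeasible.

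Suppose that $\alpha>0$. Let $\mathbb Q$ be uniform on the two points $(-1,R-2)$ and $(1,-R)$, so that $\mathbb Q\in\mathcal B(2)$. At both points $Y=-1/R$, while $X_\alpha-Y$ equals $-\alpha(1-1/R)$ and $\alpha(1+1/R)$, respectively. Taking $t=-1/R$ shows that the left side of (5) is at least $\alpha\big(\frac12-\frac1{2R}\big)$. With $w=2$, the right side is
$$\Big(\frac R2-1\Big)\frac\alpha R=\alpha\Big(\frac12-\frac1R\Big),$$
which is smaller. By Proposition 2, $X_\alpha\trianglerighteq^{\mathcal B(\epsilon)}Y$ fails, so only $\alpha=0$ is feasible. □
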